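# Output-Sensitive Parallel Enumeration of Restless, Temporal, and Hop-Constrained Cycles

Claude

*Autonomous unpublished manuscript*

## Abstract

Applications of cycle enumeration usually ask for the simple cycles that satisfy constraints on timestamps, lengths, or transferred amounts. The standard algorithms search from each starting edge separately, and they need the constraint to survive the removal of a loop from a walk. This property fails for restless cycles, in which the waiting time between consecutive edges is bounded, and deciding whether such a cycle starts with a given edge is NP-complete. We show that all restless cycles of a graph can nevertheless be enumerated with polynomial work per cycle. Our algorithm is deterministic and supports every constraint that is given by a finite automaton and is inherited by contiguous subwalks. Next, we consider the constraints of this kind that also survive loop removal, which include temporal ordering, time windows, and hop constraints. For these, we obtain a depth polylogarithmic in the size of the input and the output, with a larger polynomial work per cycle. Finally, we prove limits. Unless P = NC, this depth cannot be reached with output-polynomial work for restless cycles, nor for the temporal cycles that start with one given edge. Under a time-space conjecture of Pilipczuk and Wrochna, no deterministic algorithm enumerates restless cycles in output-polynomial time and polynomial memory.

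## 1 Introduction

A cycle in a transaction graph shows money returning to the account that sent it. Most such cycles are accidental, so an analyst restricts the search. The edges should be ordered in time, they should lie in a short time window, and there should be few of them. Other restrictions are equally natural. For example, each account should forward the money within a day, or should forward nearly the amount it received. Walks with a bounded waiting time are called *restless* [7], and the same bound appears in a standard definition of temporal motifs [13].

Blanuša, Atasu, and Ienne [4] parallelised the algorithms of Johnson [11] and of Read and Tarjan [21]. On a graph with $n$ vertices, $m$ edges, and $c$ cycles, their work-efficient algorithm has work $O(n+m+mc)$ and depth $O(nm)$. Their other algorithm has depth $O(m)$, but it is not work-efficient. They also support temporal ordering, time windows, and hop constraints by adapting the pruning to each case. Their work raises two questions. Which constraints allow enumeration with polynomial work per cycle? How small can the depth of such an enumeration be?

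**Enumeration challenges.** These algorithms extend a path from a starting edge and discard it when it cannot be closed. A graph search reveals whether the path can be closed by a *walk*. For the three constraints above this is enough, because removing the loops of that walk leaves a valid cycle. Removing a loop from a restless walk creates a long wait, and the corresponding path problem is NP-complete [7]. We show that a search from one edge is also hard to parallelise, even for ordinary temporal cycles.

We avoid both obstacles by letting the searches from different edges use each other's results. A loop inside a valid walk contains a shorter valid cycle, which has to be reported anyway. The output produced so far therefore describes everything that the remaining searches must avoid.

**Table 1.** Searching from one edge versus enumerating all cycles. The negative results concern output-polynomial algorithms.

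| Cycles | Starting with one given edge | In the whole graph |
|---|---|---|
| Temporal | No polylogarithmic depth unless P = NC (Theorem 1) | Polylogarithmic depth (Theorem 3) |
| Restless | Existence is NP-complete ([7], Theorem 1) | Polynomial work per cycle (Theorem 2) |

**Contributions.** Let $h\le n$ be the hop constraint, and let $L$ be the total length of the reported cycles. The notation $\tilde O$ hides factors polylogarithmic in the size of the input and the output.

*(i) Enumeration under all finite-state constraints inherited by subwalks.* Such a constraint is described by a state graph of size $\mu$ and width $\omega\le\mu$ (Section 3.2). We enumerate its cycles with work $\tilde O(h^2n(\mu+\omega^2L))$ and depth $\tilde O(h^2)$. For restless cycles, and for any other rule on consecutive edges, the work is $\tilde O(h^2n(m^2+L))$. As with temporal cycles, the rule is not applied between the last edge and the first. To our knowledge, no output-polynomial algorithm was known for restless cycles.

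*(ii) Polylogarithmic depth for simple, temporal, and hop-constrained cycles.* If the constraint also survives loop removal, we achieve depth $O(\log^4(\mu+L))$ with work $(c+1)\mu^{O(1)}$. This covers every constraint considered in [4].

*(iii) Lower bounds on memory and depth.* Our first algorithm stores the cycles it finds. Under the conjecture of Pilipczuk and Wrochna [19], no deterministic output-polynomial algorithm for restless cycles runs in polynomial memory. Hence, no variant of the Johnson or the Read-Tarjan algorithm with polynomial-size pruning data can replace it. We also show that contribution (ii) extends neither to restless cycles nor to a single starting edge, unless P = NC.

Our results are theoretical. On the problems already solved in [4], our algorithms can perform polynomially more work per cycle, so we do not claim that they are work-efficient.

**Paper structure.** Sections 2 and 3 cover related work and background. Section 4 analyses searches from a single starting edge. Sections 5 and 6 present the two algorithms. Section 7 proves the lower bounds for restless cycle enumeration, and Section 8 concludes.

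## 2 Related work

**Cycle enumeration algorithms.** The algorithms of Johnson [11] and of Read and Tarjan [21] spend linear time per cycle, and Birmelé et al. [3] gave an optimal algorithm for undirected graphs. Temporal cycles are handled by 2SCENT [14], and hop constraints by Peng et al. [18] and by Bauernöppel and Sack [2]. Not every constraint admits such an algorithm. For instance, negative cycles cannot be enumerated in output-polynomial time unless P = NP [12].

**Regular and waiting-time constraints.** Mendelzon and Wood [16] showed that finding a simple path in a regular language is NP-complete, and that it is tractable when loops can be removed. Bagan et al. [1] classified the tractable languages, and Martens and Trautner [15] studied enumeration. These results concern paths between given endpoints. For restless paths, Casteigts et al. [7] proved NP-completeness and gave parameterised algorithms. A recent preprint [25] solves the problem in polynomial time on graphs without temporal cycles. Corollary 2 extends polynomial-time solvability to graphs with polynomially many restless cycles.

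**Forbidden subwalks.** The recurrences of Section 5 are a form of the classical method for counting words that avoid given factors [8, 9]. Noonan [17] and Pönitz and Tittmann [20] treated short lattice cycles as forbidden factors to bound the number of self-avoiding walks. Villeneuve and Desaulniers [24] computed shortest walks that avoid given subpaths. We use this method to discover the forbidden factors themselves, one length at a time, at a cost proportional to their number.

**Memory in enumeration.** Capelli and Strozecki [6] asked whether a polynomial-delay algorithm with exponential memory can always be turned into an output-polynomial algorithm with polynomial memory. Strozecki [23] discusses a separation built from an EXP-complete problem. Under the conjecture of [19], restless cycles give a negative answer by a natural problem whose solutions can be checked in polynomial time.

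## 3 Background

### 3.1 Preliminaries

Let $\mathcal G$ be a directed graph with $n$ vertices and $m$ edges. Parallel edges are allowed. We assume that there are no isolated vertices and no self-loops, as the latter can be reported separately.

A **walk** $W$ consists of a starting vertex and a possibly empty sequence of consecutive edges. Its length is $|W|$. A **factor** of $W$ is a contiguous subwalk. For a nonempty walk $W$, we write $W^-$ for $W$ without its first edge. A **path** is a walk with no repeated vertex. A **cycle** is a nonempty walk $C$ such that $C^-$ is a path ending at the starting vertex of $C$. Every proper factor of a cycle is a path.

Cycles thus have a designated start. If several rotations of a cycle satisfy the constraint, we count each of them. This changes the number of cycles by a factor of at most $h$, and duplicates can be removed by sorting.

If edges carry timestamps, a walk is **temporal** when its timestamps strictly increase. It is **$\Delta$-restless** when, in addition, consecutive timestamps differ by at most $\Delta$.

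### 3.2 Constraints as state graphs

**Definition 1** (*State graph*). A state graph $\mathcal H$ for $\mathcal G$ consists of *states* and *arcs*. Each state lies over a vertex of $\mathcal G$. An arc is a triple $q\xrightarrow{e}q'$, where $e$ is an edge from the vertex of $q$ to the vertex of $q'$. A *run* is a walk $\rho$ in $\mathcal H$, and $\pi(\rho)$ is the walk of $\mathcal G$ over which it lies. A walk is *admissible* if it equals $\pi(\rho)$ for some run $\rho$.

Every factor of an admissible walk is admissible. Conversely, suppose that a set of walks is closed under factors and is recognised by a nondeterministic finite automaton. Take the product of the automaton with $\mathcal G$ and delete the states that lie on no accepting run. The result is a state graph for this set.

Let $Q(W)$ be the set of last states of the runs over $W$. If $S$ is a suffix of $W$, then $Q(W)\subseteq Q(S)$. In particular, $|Q(W)|\le\omega$ for every nonempty walk $W$, with $\omega$ as defined in Table 2.

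**Table 2.** Notation.

| Symbol | Description |
|---|---|
| $h$ | Hop constraint; $h\le n$, and $h=n$ if there is none |
| $c$, $L$ | Number and total length of the admissible cycles with at most $h$ edges |
| $\mu$ | Total number of vertices, edges, states, and arcs |
| $\omega$ | Width: the largest size of $Q(e)$ over all edges $e$, and at least 1 |
| $\Lambda$ | $\log(\mu+L)$; the notation $\tilde O$ hides factors $\Lambda^{O(1)}$ |

The following constraints have state graphs of polynomial size.

- **No constraint.** Take $\mathcal H=\mathcal G$.
- **A local rule**, that is, any set of allowed pairs of consecutive edges. Create an initial state $q_v$ over each vertex $v$, and a state $q_e$ over the destination of each edge $e$. Add $q_v\xrightarrow{e}q_e$ when $e$ leaves $v$, and $q_e\xrightarrow{f}q_f$ when the pair $(e,f)$ is allowed. Then $\omega=1$ and $\mu=O(m^2)$. Examples are temporal ordering, lower and upper bounds on waiting times, and bounds on the ratio of consecutive amounts.
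- **A time window of size $\delta$.** For each timestamp $t$, take a copy of the state graph and keep only the arcs over edges with timestamps in $[t,t+\delta]$.
- **Cycle bundles** [4, 14]. Merge the parallel edges of $\mathcal G$ and keep the state graph. Each admissible cycle is then a vertex sequence realised by at least one original cycle, so $c$ counts bundles.

**Definition 2** (*Shortcut closure*). A constraint is *shortcut-closed* if, whenever $XYZ$ is admissible, $Y$ is closed, and $XZ$ is nonempty, the walk $XZ$ is admissible.

Unconstrained walks and temporal walks are shortcut-closed, with or without time windows and bundles. Restless walks are not.

### 3.3 Work, depth, and delay

Our algorithms are deterministic and run on a CREW PRAM with words of $\Theta(\Lambda)$ bits. We use the standard primitives for sorting, prefix sums, pointer jumping, and integer addition [10]. By Brent's rule [5], an algorithm with work $W$ and depth $D$ runs on $p$ processors in time $\tilde O(W/p+D)$.

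An algorithm is *output-polynomial* if its work is polynomial in the size of its input and output. A sequential algorithm has *polynomial delay* if the time before its first output, between two outputs, and after its last output is polynomial in the input size. In memory bounds, the output is a write-only stream.

## 4 Searching from a single starting edge

This section shows why the starting edges should not be treated as independent problems. The constructions are used again in Section 7.

### 4.1 Conflict systems

A *conflict system* has cells $1,\dots,N$, where $N\ge2$. Each cell has its own nonempty set of *options*. There is also a set $K$ of *conflicts*, each of which is a pair of options from two different cells. A *selection* on a set of cells picks one option from each of these cells so that no two picked options conflict. It is *full* if it covers all cells.

We turn a conflict system into a temporal graph, using shared vertices as in the reduction of Casteigts et al. [7]. Create vertices $z_0,\dots,z_N$ and identify $z_N$ with $z_0$. Number the conflicts from 1 to $|K|$, create a vertex $x_\kappa$ for each conflict $\kappa$, and let $D=|K|+2$. Each option $o$ of cell $i$ becomes a path from $z_{i-1}$ to $z_i$ with timestamps $(i-1)D+1,\dots,iD$. The $\kappa$-th inner vertex of this path is $x_\kappa$ if $o$ belongs to $\kappa$. All its other inner vertices are private. The graph can be built in logarithmic space.

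**Lemma 1.**

(a) *The 1-restless cycles that start at $z_0$ correspond one-to-one to the full selections. Every other 1-restless cycle is determined by a conflict, between cells $i<i'$, and a selection on the cells $i+1,\dots,i'-1$.*

(b) *Let $1\le N_0<N$, and suppose that every conflict joins one of the first $N_0$ cells to one of the remaining cells. The temporal cycles that start at $z_0$ and visit $z_{N_0}$ correspond one-to-one to the full selections. Every other temporal cycle that starts at $z_0$ is determined by a conflict, between cells $i<i'$, and a selection on the cells outside $\{i,\dots,i'\}$.*

*Proof.* A *route* is a concatenation of one option path from each cell, in order. A route visits $z_0$ at both ends. It visits $x_\kappa$ twice exactly when it uses both options of $\kappa$, and it repeats no other vertex. Thus, a route is a cycle exactly when its options form a full selection.

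A temporal walk can change option paths at an inner vertex only by a *switch* at some $x_\kappa$, from the earlier option of $\kappa$ to the later one. A switch waits at least $D+1$ time units. Hence, the 1-restless walks are exactly the factors of routes. A cycle among them that is not a whole route runs between the two visits of some $x_\kappa$. It traverses one complete option of each intermediate cell, and these options cannot conflict. This proves (a).

In (b), a switch leads from the first $N_0$ cells to the remaining cells. A temporal walk therefore makes at most one switch, and it avoids $z_{N_0}$ if it makes one. A cycle from $z_0$ without a switch is a route. A cycle from $z_0$ that switches from cell $i$ to cell $i'$ traverses one complete option of each cell outside $\{i,\dots,i'\}$, and these options cannot conflict. ∎

**The colouring system.** Consider a graph $J$ with a path decomposition $X_1,X_2,\dots$ of width $s$, so that each bag has at most $s+1$ vertices. Create a cell $(i,v)$ for each $v\in X_i$, with three colours as its options, and order the cells by $i$. Equal colours of adjacent vertices in the same bag conflict. Different colours of the same vertex in consecutive bags also conflict. Add a first cell with one option and no conflicts. The full selections correspond to the proper 3-colourings of $J$. At most $2s$ cells lie strictly between the two cells of any conflict.

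**The tableau system.** Fix a deterministic one-tape Turing machine that runs in polynomial time. Its computation on an input is a table $y(t,p)$ of polynomial size over a fixed alphabet $\Gamma$, with rows $t=0,\dots,T$ and $T\ge1$. Row 0 encodes the input, the entry $y(T,1)$ determines acceptance, and

$$y(t,p)=\phi\big(y(t-1,p-1),\,y(t-1,p),\,y(t-1,p+1)\big)$$

for a fixed function $\phi$. Positions outside the table hold a fixed boundary symbol.

Create a cell for each position $(t,p)$. A cell in row 0 has one option, whose *value* is $y(0,p)$. The options of any other cell are the triples $a=(a_{-1},a_0,a_1)\in\Gamma^3$ in which $a_d$ is the boundary symbol whenever column $p+d$ is outside the table. The value of $a$ is $\phi(a)$. For each $d\in\{-1,0,1\}$, the option $a$ conflicts with those options of $(t-1,p+d)$ whose value differs from $a_d$.

Call a cell even or odd according to its row, and compare cells lexicographically. Every conflict $\kappa$ joins an even cell $\alpha$ to an odd cell $\beta$. Let $I(\kappa)$ consist of the even cells smaller than $\alpha$ and the odd cells smaller than $\beta$. The arrangement of the cells in the system will be chosen later.

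**Lemma 2.** *The tableau system has exactly one full selection, and its values are the entries $y(t,p)$. For every conflict $\kappa$, there are at most $|\Gamma|^6$ selections on $I(\kappa)$.*

*Proof.* Suppose that a selection covers a cell $(t,p)$ and all existing cells $(t-1,p+d)$, and that the latter have their correct values. Then the option of $(t,p)$ must be the triple of these values, and its value is $y(t,p)$. These correct options never conflict. Induction on $t$ proves the first claim.

Let $\kappa$ join $(t,p)$ and $(t-1,p+d)$. Then $I(\kappa)$ consists of all rows up to $t-2$, the cells $(t-1,p')$ with $p'<p+d$, and the cells $(t,p')$ with $p'<p$. The same induction forces the option of every cell in this set, except possibly $(t,p-2)$ and $(t,p-1)$. Each of these two cells has at most $|\Gamma|^3$ options. ∎

### 4.2 Theoretical analysis

Part (a) of the next theorem is essentially due to Casteigts et al. [7].

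**Theorem 1.**

(a) *Deciding whether a 1-restless cycle starts with a given edge is NP-complete.*

(b) *Let $c'$ be the number of temporal cycles that start with a given edge. Unless P = NC, they cannot be enumerated with work $(m+c')^{O(1)}$ and depth $\log^{O(1)}(m+c')$.*

*Proof.* The problem in (a) is in NP. For hardness, use the colouring system with a single bag. Exactly one edge leaves $z_0$. By Lemma 1(a), a 1-restless cycle starts with it exactly when $J$ is 3-colourable.

For (b), use the tableau system of any language in P. Arrange the even cells in increasing order, followed by the odd cells in decreasing order, and let $N_0$ be the number of even cells. The first cell has one option, so exactly one edge leaves $z_0$. The cells outside the span of a conflict $\kappa$ form $I(\kappa)$. Lemmas 1(b) and 2 give $c'\le1+|\Gamma|^6|K|$, which is polynomial. The unique listed cycle that visits $z_{N_0}$ reveals $y(T,1)$. The assumed algorithm would therefore place the language in NC. ∎

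## 5 Enumeration by subtracting shorter cycles

We now enumerate the cycles of an arbitrary state graph in order of length. We first introduce counters that tell us exactly which paths can be closed. Then, we show that few of these counters are nonzero and use them to build the algorithm.

### 5.1 Counting the extensions of a path

Let $P$ be a walk, $q$ a state over its last vertex, $r$ a vertex, and $j\ge0$. Define

$$N_j(P,q,r)=\#\{\text{runs }\rho\text{ of length }j\text{ from }q:\ P\pi(\rho)\text{ is a path ending at }r\}.$$

Write $A_j(q,r)$ for this number when $P$ is empty. Thus, $A_0(q,r)$ is 1 if $q$ lies over $r$, and 0 otherwise. For a nonempty walk $P$, define

$$B_j(P,q,r)=N_j(P^-,q,r)-N_j(P,q,r).$$

This number is nonnegative. It counts the runs $\rho$ for which $P^-\pi(\rho)$ is a path that ends at $r$ and contains the starting vertex of $P$. The *level* of $A_j(q,r)$ is $j$, and the level of $B_j(P,q,r)$ is $|P|+j$.

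**Lemma 3.** *The following identities hold. In (1), $S$ ranges over the nonempty suffixes of $P$. In (2) and (3), $j\ge1$ and the sums range over the arcs leaving $q$.*

$$N_j(P,q,r)=A_j(q,r)-\sum_S B_j(S,q,r). \tag{1}$$

$$A_j(q,r)=\sum_{q\xrightarrow{e}q'}\big(A_{j-1}(q',r)-B_{j-1}(e,q',r)\big). \tag{2}$$

$$B_j(P,q,r)=\sum_{q\xrightarrow{e}q'}B_{j-1}(Pe,q',r)\quad\text{for nonempty }P. \tag{3}$$

$$B_j(C,q,r)=N_j(C^-,q,r)\quad\text{for a cycle }C. \tag{4}$$

*Proof.* The sum in (1) telescopes. Grouping runs by their first arc gives

$$N_j(P,q,r)=\sum_{q\xrightarrow{e}q'}N_{j-1}(Pe,q',r).$$

For an empty $P$, this is (2). For a nonempty $P$, subtract it from the same equation for $P^-$ and use $(Pe)^-=P^-e$ to obtain (3). No path begins with a cycle, so $N_j(C,q,r)=0$, which gives (4). ∎

Let $T_k$ be the set of nonempty prefixes of the admissible cycles with at most $k$ edges. It includes the cycles themselves, and $|T_k|\le L$ for $k\le h$. The next lemma makes the algorithm output-sensitive.

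**Lemma 4.** *Let $P$ consist of a possibly empty path followed by one edge, and let $q\in Q(P)$. If $B_j(P,q,r)>0$, then $P\in T_{|P|+j}$.*

*Proof.* Take a run $\rho$ counted by $B_j(P,q,r)$, and let $W=P\pi(\rho)$. Some run over $P$ ends at $q$, so $W$ is admissible. The walk $W^-$ is a path that contains the starting vertex of $W$. The prefix $C$ of $W$ that ends at this second visit is a cycle, and it is admissible because it is a factor of $W$. The first $|P|-1$ edges of $W$ form a path, so $|P|\le|C|\le|P|+j$. Hence, $P$ is a prefix of $C$. ∎

**Lemma 5.** *Let $P$ be a walk that starts at $r$, with $1\le|P|\le k$. Then $P$ is a prefix of an admissible cycle of length $k$ if and only if $N_{k-|P|}(P^-,q,r)>0$ for some $q\in Q(P)$.*

*Proof.* The admissible walks of length $k$ with prefix $P$ are the walks $P\pi(\rho)$, where $\rho$ has length $k-|P|$ and starts in $Q(P)$. Such a walk is a cycle exactly when $P^-\pi(\rho)$ is a path ending at $r$. ∎

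By (1), the test in Lemma 5 uses only counters of level at most $k-1$. We compute these counters from the cycles shorter than $k$.

### 5.2 The algorithm

Round $k$ of Algorithm 1 first enumerates the cycles of length $k$ and then computes the counters of level $k$. A counter $B$ that was not stored in the round of its level is read as zero. Each walk $P$ is kept together with $Q(P)$.

```
Algorithm 1: Enumerate(G, H, h)
 1  store A_0(q,r) for all q and r;  T_0 = ∅
 2  for k = 1, ..., h
 3      F_1 = { e : A_{k-1}(q, source(e)) > 0 for some q in Q(e) }
 4      for i = 1, ..., k-1
 5          F_{i+1} = { Pe : P in F_i, e in Next(P,k) }      (in parallel)
 6      report the cycles in F_k
 7      T_k = T_{k-1} ∪ F_1 ∪ ... ∪ F_k
 8      for i = k, ..., 1
 9          parallel for P in T_k with |P| = i, q in Q(P), and every vertex r
10              if P is a cycle, store B_{k-i}(P,q,r) using (4) and (1)
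11              else store B_{k-i}(P,q,r) using the terms of (3) with Pe in T_k
12      parallel for all q and r, store A_k(q,r) using (2)
```

The function $\mathrm{Next}(P,k)$ returns the edges $e$ for which $Pe$ is a prefix of an admissible cycle of length $k$. To avoid testing every outgoing edge, we fix an order of the edges. When evaluating (2) or (3), we also store the prefix sums of the evaluated terms in this order. Write $A_j^{\le f}$ and $B_j^{\le f}$ for the sums of the terms with $e\le f$. Each can be retrieved by binary search.

Let $P$ start at $r$, and let $j=k-|P|\ge1$. Define

$$g(f)=\sum_{q\in Q(P)}\ \sum_{q\xrightarrow{e}q',\ e\le f}N_{j-1}(P^-e,q',r).$$

The function $g$ is nondecreasing. By Lemma 5, it increases exactly at the edges of $\mathrm{Next}(P,k)$. Applying (1) to $P^-e$ gives

$$g(f)=\sum_{q\in Q(P)}\Big(A_j^{\le f}(q,r)-\sum_S B_j^{\le f}(S,q,r)\Big), \tag{5}$$

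where $S$ ranges over the nonempty suffixes of $P^-$. We find all increases of $g$ by halving the range of edges in parallel and discarding each half on which $g$ does not increase.

As an example, take the edges $r\to a$, $a\to b$, $b\to a$, and $a\to r$, with timestamps 1, 2, 3, and 4. They form a closed 1-restless walk, but no 1-restless cycle starts at $r$. Round 2 reports the cycle $a\to b\to a$. In round 3, this cycle contributes 1 to $B_2(a\to b,q_{a\to b},r)$. Equation (2) then gives $A_3(q_{r\to a},r)=1-1=0$. Round 4 therefore rejects the edge $r\to a$ without a search.

### 5.3 Theoretical analysis

**Theorem 2.** *For every state graph and every $h\le n$, Algorithm 1 reports each admissible cycle with at most $h$ edges exactly once. Its work is $\tilde O(h^2n(\mu+\omega^2L))$ and its depth is $\tilde O(h^2)$.*

*Proof.* We prove by induction on $k$ that round $k$ reports exactly the admissible cycles of length $k$, computes $T_k$, and stores correct counters and prefix sums.

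Line 3 finds the first edges of these cycles by Lemma 5. Suppose that $F_i$ is the set of their prefixes of length $i<k$, and let $P\in F_i$. Every suffix $S$ in (5) is a path, and $Q(P)\subseteq Q(S)$. All counters in (5) have level at most $k-1$. If $B_j(S,q,r)$ was not stored, it is zero by Lemma 4. Its prefix sums are then also zero, because the terms of (3) are nonnegative. Thus, $g$ is evaluated correctly and $F_{i+1}$ is correct. It follows that $F_k$ and $T_k$ are correct.

Line 10 reads counters of level at most $k-1$. The walks that index them are suffixes of $P^-$ and hence paths, so Lemma 4 again justifies the missing entries. In line 11, $P$ is a proper prefix of a cycle, so it is a path and $i<k$. Every term of (3) has $q'\in Q(Pe)$. The omitted terms vanish by Lemma 4, and the other terms were computed in the previous iteration of line 8. Line 12 reads $A_{k-1}$ and the level-$k$ counters of single edges, to which Lemma 4 also applies. This completes the induction.

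We keep each batch of counters in a sorted array. A key contains a walk of at most $h$ edges, and a counter is at most $\mu^h$. Both fit in $O(h)$ words. One *operation*, meaning a lookup, a comparison, an addition, or a subtraction, therefore takes $\tilde O(h)$ work and $\tilde O(1)$ depth. Sorting adds only polylogarithmic factors.

Over all rounds, the sets $F_i$ contain at most $L$ walks in total. Every call of Next returns at least one edge, so each walk found accounts for $O(\log m)$ evaluations of (5). An evaluation takes $O(\omega h)$ operations, and computing $Q(Pe)$ from $Q(P)$ takes $\tilde O(\omega^2)$ operations.

In one round, lines 3 and 12 take $O(n\mu)$ operations. Line 10 takes $O(n\omega|C|)$ operations for a cycle $C$. Line 11 takes $O(n\omega^2)$ operations for each $Pe\in T_k$. All rounds together thus take $\tilde O(hn(\mu+\omega^2L))$ operations, which gives the work bound.

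Each round consists of $O(h)$ consecutive steps, and each step has depth $\tilde O(1)$. ∎

Because $L\le hm^h$, the factors hidden by $\tilde O$ are polynomial in the input size. The work is therefore $(c+1)\mu^{O(1)}$.

**Corollary 1.** *For every state graph, the admissible cycles can be enumerated in order of length with delay polynomial in $\mu$, using $(c+1)\mu^{O(1)}$ memory.*

*Proof.* Run Algorithm 1 sequentially, and explore the prefixes in lines 3–6 depth-first. Every explored prefix leads to a new cycle, and lines 7–12 process only the cycles found so far. Hence, there is a polynomial $b=b(\mu)$ such that, for every $i\ge1$, the algorithm finds $i$ cycles or terminates within $bi$ steps. Put the cycles in a queue and release one every $b$ steps. ∎

**Corollary 2.** *Within the bounds of Theorem 2, one can decide, for all vertices $u,r$ and all $j\le h$, whether an admissible path of length $j$ leads from $u$ to $r$. For a local rule, one also obtains the number of these paths. In particular, restless paths can be detected and counted in time $(c+1)m^{O(1)}$, where $c$ is the number of restless cycles.*

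*Proof.* Such a path exists exactly when $A_j(q,r)>0$ for some state $q$ over $u$. For a local rule, each admissible walk from $u$ has exactly one run from $q_u$, so the number of paths is $A_j(q_u,r)$. ∎

Undirected graphs are handled by orienting each edge both ways. Apart from orientations and rotations of the undirected cycles, this creates only $O(m^2)$ cycles of length two.

### 5.4 Summary

Algorithm 1 explores only paths that lead to cycles, although recognising such paths is NP-hard. It can do so because its cost is charged to the shorter cycles of the whole graph. The designated start of a cycle is essential. If a local rule is also imposed between the last edge and the first, even the existence of a cycle is NP-hard. To see this, take the graph from Theorem 1(a) and allow the 1-restless pairs together with all pairs of edges that meet at $z_0$.

## 6 Enumeration in polylogarithmic depth

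For shortcut-closed constraints, we can double the length of the explored paths in each stage. The second half of a prefix of a cycle need not be a prefix of any cycle. We therefore enumerate a larger set.

Let $\mathcal F$ be the set of nonempty factors of the admissible cycles with at most $h$ edges. It is closed under nonempty factors, and $|\mathcal F|\le hL$. Its closed walks are exactly the cycles to be reported.

### 6.1 Recognising the factors of cycles

**Lemma 6.** *For a shortcut-closed constraint, one can test whether a nonempty walk $P$ belongs to $\mathcal F$ with work $\tilde O(h\mu^3)$ and depth $O(\log^2\mu)$.*

*Proof.* Reject $P$ if $|P|>h$, or if it is neither a path nor a cycle. Otherwise, compute the pairs of states joined by a run over $P$, by multiplying $|P|$ Boolean matrices in a balanced tree. If $P$ is a cycle, accept exactly when such a pair exists.

Let $P$ be a path. We claim that $P\in\mathcal F$ exactly when there are walks $X$ and $Z$ that avoid the inner vertices of $P$, such that $XPZ$ is closed, admissible, and of length at most $h$.

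A cycle that contains $P$ provides such walks. Conversely, choose $X$ and $Z$ with the smallest total length, and let $r$ be the starting vertex of $X$. Both are paths, since otherwise shortcut closure would let us remove a loop. Suppose that they share a vertex $w\ne r$. The factor of $XPZ$ from the visit of $w$ in $X$ to its visit in $Z$ is closed and admissible, contains $P$, and is shorter. This contradicts minimality. Hence, $XPZ$ is a cycle.

To test the condition, delete the states over the inner vertices of $P$ and compute all distances in the remaining state graph by repeated min-plus squaring. Let $d(r,q)$ be the distance to $q$ from the set of states over $r$, and define $d(q,r)$ symmetrically. Accept if

$$d(r,q_1)+|P|+d(q_2,r)\le h$$

for some vertex $r$ and some pair $(q_1,q_2)$ joined by a run over $P$. ∎

### 6.2 Doubling along heavy paths

Let $\mathcal F_k$ contain the members of $\mathcal F$ with at most $k$ edges. We obtain $\mathcal F_1$ by testing every edge. Each member of $\mathcal F_{2k}\setminus\mathcal F_k$ has the form $PY$, where $P,Y\in\mathcal F_k$ and $|P|=k$. Testing all such pairs would take work quadratic in the output size. Extending $P$ one edge at a time would take $k$ steps. We avoid both costs with a heavy path decomposition [22].

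For each vertex $v$, arrange the members of $\mathcal F_k$ that start at $v$ in a prefix tree, whose root is the empty walk at $v$. At each inner node, call one child with a largest subtree *heavy* and the other children *light*. The edges to heavy children partition the tree into *heavy paths*. The subtree of a light child has at most half the size of its parent's subtree. Any path from the root therefore contains $O(\Lambda)$ light children.

For each $P\in\mathcal F_k$ of length $k$, we start the following task at the root $X$ of the tree of the last vertex of $P$.

```
Algorithm 2: Extend(P, X)          (X is the top node of a heavy path)
 1  parallel for every child Y of every node on the heavy path of X
 2      if PY passes the test of Lemma 6
 3          add PY to the set of known factors
 4          if Y is light, spawn Extend(P, Y)
```

We run one such stage for each $k=1,2,4,\dots$ smaller than $h$, and then report the closed walks found.

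### 6.3 Theoretical analysis

**Theorem 3.** *If the constraint of a state graph is shortcut-closed, its admissible cycles with at most $h$ edges can be enumerated with work $\tilde O(h^3m\mu^3(L+1))$ and depth $O(\log^4(\mu+L))$.*

*Proof.* Only members of $\mathcal F$ pass the test. We show by induction on $|Y|$ that stage $k$ finds every $PY\in\mathcal F$ with $|P|=k$ and $1\le|Y|\le k$. Since $\mathcal F$ is closed under nonempty factors, $Y$ is a node of the prefix tree. Let $X$ be the top of the heavy path that contains the parent of $Y$. If $X$ is the root, the task $(P,X)$ is started initially. Otherwise, $X$ is light and $PX\in\mathcal F$, so this task is spawned by the induction hypothesis. In both cases, the task tests $PY$.

Different tasks of a stage have different walks $PX\in\mathcal F$. A stage therefore has at most $hL$ tasks. Each task performs at most $hm$ tests. Lemma 6 gives the work bound, including the $m$ initial tests.

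A task spawns another task only at a light child. Each stage thus has $O(\Lambda)$ generations of tasks, and each generation has depth $O(\Lambda^2)$. The prefix trees are built by sorting $\mathcal F_k$ lexicographically. Parents and subtree sizes are then found by binary search, and heavy paths by pointer jumping. This takes work $\tilde O(h|\mathcal F|)$ and depth $O(\Lambda^3)$. There are $O(\log h)$ stages, so the total depth is $O(\Lambda^4)$. ∎

### 6.4 Summary

Simple, temporal, and hop-constrained cycles, with or without time windows and bundles, can be enumerated in depth polylogarithmic in the input and output size. By Theorem 1(b), the temporal cycles of a single starting edge have no such algorithm unless P = NC. The two statements are consistent because the cycles that start elsewhere may be exponentially more numerous.

## 7 Limits of restless cycle enumeration

Algorithm 1 stores its output, and its depth is polynomial in $h$. We now give evidence that neither feature can be removed.

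### 7.1 Memory

Pilipczuk and Wrochna [19] proposed the following conjecture.

**Conjecture 1.** *There is no computable function $f$ for which a longest common subsequence of $k$ strings of total length $\ell$ can be computed in time $\ell^{f(k)}$ and space $f(k)\ell^{O(1)}$.*

Call a positive function on the nonnegative integers *growing* if it is computable, nondecreasing, and unbounded. By [19, Theorem 2], Conjecture 1 has the following consequence. For no growing function $\iota$ can 3-colourability be decided in time $2^{O(s)}\ell^{O(1)}$ and space $2^{s/\iota(s)}\ell^{O(1)}$, where the input has size $\ell$ and includes a path decomposition of width $s$.

**Theorem 4.** *Assume Conjecture 1, and let $\iota\ge1$ be a growing function. No deterministic algorithm enumerates the $c$ 1-restless cycles of every temporal graph in time $(m+c)^{O(1)}$ and memory $(c+1)^{1/\iota(c)}m^{O(1)}$. In particular, no such output-polynomial algorithm uses memory $m^{O(1)}$.*

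*Proof.* Suppose that such an algorithm exists. Given a graph $J$ and a path decomposition of width $s$, build the temporal graph of the colouring system. Its size is $\ell^{O(1)}$. If $J$ is not 3-colourable, no cycle starts at $z_0$, and Lemma 1(a) gives

$$c\le 3^{2s}|K|=9^s|K|.$$

The algorithm then stops within $2^{O(s)}\ell^{O(1)}$ steps.

We also need a memory bound that is easy to evaluate. Spend $s$ steps computing $\iota(0),\dots,\iota(s)$ in order. Let $\iota'(s)$ be the last value obtained, or 1 if there is none. The function $\iota'$ is growing, is computable in time polynomial in $s$, and satisfies $1\le\iota'(s)\le\iota(s)$. If $c<s$, then $(c+1)^{1/\iota(c)}\le s$. If $s\le c\le9^s|K|$, then

$$(c+1)^{1/\iota(c)}\le 9^{s/\iota'(s)}(|K|+1).$$

Thus, when $J$ is not 3-colourable, the algorithm uses at most $9^{s/\iota'(s)}\ell^{O(1)}$ memory.

Run the algorithm with these time and memory limits, and inspect each cycle as it is printed. Answer that $J$ is 3-colourable if a limit is exceeded or if a printed cycle starts at $z_0$. Otherwise, answer that it is not. A limit can be exceeded only when $J$ is 3-colourable. If no limit is exceeded, all cycles are printed, and the answer is correct by Lemma 1(a). Since $\iota'/4$ is growing, this contradicts the stated consequence of Conjecture 1. ∎

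### 7.2 Depth

**Theorem 5.** *Unless P = NC, the 1-restless cycles of a temporal graph cannot be enumerated with work $(m+c)^{O(1)}$ and depth $\log^{O(1)}(m+c)$.*

*Proof.* Use the tableau system of any language in P. This time, arrange the even cells in decreasing order, followed by the odd cells in increasing order. The cells strictly between the two cells of a conflict $\kappa$ now form $I(\kappa)$. By Lemmas 1(a) and 2, the whole graph has at most $1+|\Gamma|^6|K|$ cycles that are 1-restless. Exactly one of them starts at $z_0$, and it reveals $y(T,1)$. The assumed algorithm would place the language in NC. ∎

## 8 Conclusions

This work has established three results on constrained cycle enumeration. First, every finite-state constraint that is inherited by factors allows enumeration with polynomial work per cycle. This includes restless cycles, for which the search from one edge is NP-hard.

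Secondly, if the constraint is also shortcut-closed, the enumeration can be performed in depth polylogarithmic in the input and output size. This applies to simple, temporal, and hop-constrained cycles.

Thirdly, a waiting-time bound changes the resources that enumeration needs. For restless cycles, output-polynomial work is incompatible with polynomial memory under Conjecture 1, and with polylogarithmic depth unless P = NC.

It remains open whether temporal cycles can be enumerated in polylogarithmic depth with only $\tilde O(m)$ work per cycle after polynomial preprocessing.

## References

[1] G. Bagan, A. Bonifati, and B. Groz. A trichotomy for regular simple path queries on graphs. *J. Comput. Syst. Sci.* 108, 2020.

[2] F. Bauernöppel and J.-R. Sack. Enumerating length-bounded simple paths and cycles in directed graphs with $O(k(n+m))$ delay using edge-consistent node barriers. arXiv:2607.14745, 2026.

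[3] E. Birmelé, R. Ferreira, R. Grossi, A. Marino, N. Pisanti, R. Rizzi, and G. Sacomoto. Optimal listing of cycles and st-paths in undirected graphs. *SODA*, 2013.

[4] J. Blanuša, K. Atasu, and P. Ienne. Fast parallel algorithms for enumeration of simple, temporal, and hop-constrained cycles. arXiv:2301.01068, 2023.

[5] R. P. Brent. The parallel evaluation of general arithmetic expressions. *J. ACM* 21(2), 1974.

[6] F. Capelli and Y. Strozecki. On the complexity of enumeration. arXiv:1703.01928, 2017.

[7] A. Casteigts, A.-S. Himmel, H. Molter, and P. Zschoche. Finding temporal paths under waiting time constraints. *Algorithmica* 83, 2021. arXiv:1909.06437.

[8] I. P. Goulden and D. M. Jackson. An inversion theorem for cluster decompositions of sequences with distinguished subsequences. *J. London Math. Soc.* (2) 20, 1979.

[9] L. J. Guibas and A. M. Odlyzko. String overlaps, pattern matching, and nontransitive games. *J. Combin. Theory Ser. A* 30, 1981.

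[10] J. JáJá. *An Introduction to Parallel Algorithms*. Addison-Wesley, 1992.

[11] D. B. Johnson. Finding all the elementary circuits of a directed graph. *SIAM J. Comput.* 4(1), 1975.

[12] L. Khachiyan, E. Boros, K. Borys, K. Elbassioni, and V. Gurvich. Generating all vertices of a polyhedron is hard. *Discrete Comput. Geom.* 39, 2008.

[13] L. Kovanen, M. Karsai, K. Kaski, J. Kertész, and J. Saramäki. Temporal motifs in time-dependent networks. *J. Stat. Mech.*, P11005, 2011.

[14] R. Kumar and T. Calders. 2SCENT: an efficient algorithm for enumerating all simple temporal cycles. *PVLDB* 11(11), 2018.

[15] W. Martens and T. Trautner. Evaluation and enumeration problems for regular path queries. *ICDT*, 2018.

[16] A. O. Mendelzon and P. T. Wood. Finding regular simple paths in graph databases. *SIAM J. Comput.* 24(6), 1995.

[17] J. Noonan. New upper bounds for the connective constants of self-avoiding walks. *J. Stat. Phys.* 91, 1998.

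[18] Y. Peng, Y. Zhang, X. Lin, W. Zhang, L. Qin, and J. Zhou. Towards bridging theory and practice: hop-constrained s-t simple path enumeration. *PVLDB* 13(4), 2019.

[19] M. Pilipczuk and M. Wrochna. On space efficiency of algorithms working on structural decompositions of graphs. *STACS*, 2016. Theorem numbering follows arXiv:1509.05896.

[20] A. Pönitz and P. Tittmann. Improved upper bounds for self-avoiding walks in $\mathbb Z^d$. *Electron. J. Combin.* 7, 2000.

[21] R. C. Read and R. E. Tarjan. Bounds on backtrack algorithms for listing cycles, paths, and spanning trees. *Networks* 5(3), 1975.

[22] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. *J. Comput. Syst. Sci.* 26(3), 1983.

[23] Y. Strozecki. Enumeration complexity: incremental time, delay and space. arXiv:2309.17042, 2023.

[24] D. Villeneuve and G. Desaulniers. The shortest path problem with forbidden paths. *European J. Oper. Res.* 165(1), 2005.

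[25] Restless paths, spanning trees, and exploration in nearly temporally acyclic graphs. arXiv:2612.39701, 2026.
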